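\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\En}{\mathbf E_n}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Transitions in random optimal matchings\\ with concave costs on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two independent samples of $n$ uniform points in an interval are matched at least cost, a pair costing $|x-y|^p$. We determine how often the optimal matching changes as $p$ runs through $(0,1)$, answering a question of Buklei. The number of transitions is $(\kappa+o(1))n$, in mean and in probability, with $0<\kappa<\infty$. Nevertheless, a typical point changes partner about $\frac12\log\log n$ times, with Gaussian fluctuations, while visiting only a bounded number of partners. For two Poisson processes, the changes of a typical point form asymptotically a Poisson process of rate $\frac12$ in the variable $\log\frac1{1-p}$. In particular, the minimal matching of Holroyd, Janson and W\"astlund almost surely has no limit as $p\uparrow1$.
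\end{abstract}

\section{Introduction}
\subsection{The model}

Let $x_1,\dots,x_n,y_1,\dots,y_n$ be independent and uniform on $[0,1]$. One may think of them as workers and jobs. For $0<p<1$ put
\[
C_p(\pi)=\sum_{i=1}^n|x_i-y_{\pi(i)}|^p,\qquad F(p)=\min_{\pi\in S_n}C_p(\pi).
\]
Following Buklei \cite{Buklei}, we call $p$ a \emph{transition} if $F$ is not analytic at $p$. Almost surely the transitions form a finite set $T_n$, and between consecutive transitions the optimal matching is unique and constant (Lemma \ref{lem:generic}). Write $V_n=|T_n|$. For each of the $2n$ points $z$, let $N_n(z)$ be the number of transitions at which $z$ changes partner.

\subsection{Main question}

Buklei bounded the largest possible number of transitions from below by a multiple of $n\alpha(n)$, where $\alpha$ is the inverse Ackermann function, and from above by $n^{O(\log n)}$. The same paper reports that simulations suggest linear growth, and asks for the expected number of transitions when the points are random.

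We answer this question, together with its counterpart for an individual: how many times does a given worker change job? The two answers turn out to be governed by different ranges of $p$.

\subsection{Main results}

\begin{theorem}\label{thm:linear}
There is a finite, absolutely continuous measure $\nu$ on $(0,1)$, positive on every nonempty open interval, such that for every interval $I\subseteq(0,1)$
\[
\frac{|T_n\cap I|}{n}\longrightarrow\nu(I)\qquad\text{in }L^1.
\]
In particular, $\E V_n\sim\kappa n$, where $\kappa=\nu((0,1))\in(0,\infty)$.
\end{theorem}

\begin{theorem}\label{thm:loglog}
For every $t\in\mathbb R$, in probability,
\[
\frac1{2n}\,\#\Big\{z:\ N_n(z)\le\tfrac12\log\log n+t\sqrt{\tfrac12\log\log n}\Big\}
\longrightarrow\frac1{\sqrt{2\pi}}\int_{-\infty}^te^{-s^2/2}\,ds .
\]
On the other hand, the number of distinct partners that a uniformly chosen point has over $0<p<1$ is bounded in probability.
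\end{theorem}

Thus the number of transitions is linear, but the number of individual reassignments is not. The excess comes from a few very large rearrangements near $p=1$, which are easiest to describe in infinite volume. A perfect matching of two independent Poisson processes of equal intensity on $\mathbb R$ is \emph{$p$-minimal} if every finite set of its pairs is optimally matched. For each $p\in(0,1)$ there is almost surely exactly one \cite[Theorem 2]{HJW}. Add a point $o$ at the origin to one of the processes.

\begin{theorem}\label{thm:poisson}
Almost surely, the exponents in $(0,1)$ at which $o$ changes partner in the $p$-minimal matching form an infinite sequence $p_1<p_2<\cdots$ tending to $1$, and the partner eventually alternates between two points. The sequence can be coupled with a Poisson process $0<s_1<s_2<\cdots$ of rate $\frac12$ so that, for some random integer $j_0$,
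\[
\log\frac1{1-p_j}-s_{j+j_0}\longrightarrow0\qquad\text{almost surely.}
\]
\end{theorem}

\begin{remark}
The constant $\frac12$ arises as follows. The roughly $\log n$ length scales around a point carry nearly independent thresholds. The first scale whose threshold is below $1-p$ decides whether the point is matched to the left or to the right. As $p\uparrow1$, control passes along the record thresholds. There are about $\log\log n$ records, and half of them reverse the decision. We have no closed formula for $\kappa$, and we do not treat non-uniform distributions.
\end{remark}

\subsection*{Structure of the paper}
Earlier work is discussed in Section \ref{sec:lit}. Section \ref{sec:setup} describes the geometry and the law of a layer. Theorem \ref{thm:linear} is proved in Section \ref{sec:linear}, and Theorems \ref{thm:loglog} and \ref{thm:poisson} in Section \ref{sec:loglog}.

\section{Literature review}\label{sec:lit}

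For concave costs, optimal matchings on the line are non-crossing and split into alternating layers \cite{Aggarwal,McCann}. Delon, Salomon and Sobolevski \cite{DSS} derive a recursion from this structure, and Boerma, Tsyvinski, Wang and Zhang \cite{BTWZ} apply it to labour markets. For random points, most work concerns the optimal cost at a fixed exponent \cite{CDES,GT,OS}.

Apart from \cite{Buklei}, the closest work is that of Holroyd, Janson and W\"astlund \cite{HJW}. They prove that the $p$-minimal Poisson matching is unique and locally determined, and that the matchings for two exponents below $1$ differ along finite cycles. They also show that uniqueness fails in the limiting case $p=1-$. Our use of long gaps to isolate a block (Lemma \ref{lem:isolate}) is in the spirit of their uniqueness argument. For fixed marginals of finite mass, optimal plans do converge as $p\uparrow1$, by results of Juillet \cite{Juillet} on the line and Kanoria \cite{Kanoria} in higher dimensions, under suitable assumptions. Theorem \ref{thm:poisson} shows that the Poisson matching behaves differently.

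We count transitions by a change of variables of Kac--Rice type \cite{AW}. Varying one input at a time is also a standard device in the smoothed analysis of Pareto optima \cite{BRV}. There the cost coefficients are independent. Here they all depend on the same points, and a linear bound requires a monotonicity property of concave matchings (Lemma \ref{lem:stretch}). The description of records through a planar Poisson process is due to Pickands \cite{Pickands}.

\section{Set-up and tools}\label{sec:setup}

Throughout, $\eps=1-p$, and $c,C$ are positive constants whose values may change.

\subsection{Geometry of a layer}

Read the points from left to right, and let a walk step up at each $x$ and down at each $y$. A \emph{layer} consists of the points at which the walk moves between two given adjacent heights. The optimal matchings are exactly the unions of optimal matchings of the layers \cite[Lemma 3.4]{Buklei}.

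Each layer is a \emph{chain}: an even number of points of alternating types. The intervals between consecutive points of a chain are its \emph{gaps}, labelled by consecutive integers. An \emph{arc} joins two points of opposite types. It covers an odd number of gaps, and its \emph{parity} is that of the label of its first gap. An arc is \emph{trivial} if it covers one gap, and \emph{tight} if it belongs to some optimal matching at the exponent under consideration.

\begin{lemma}\label{lem:geom}
Fix $p\in(0,1)$ and a tight arc $\beta$ of length $L$.
\begin{enumerate}
\item No tight arc crosses $\beta$.
\item A tight arc of the opposite parity inside $\beta$ is no longer than its distance from either end of $\beta$. The same holds for a gap of the opposite parity.
\item Let $B$ be the total length of the gaps under $\beta$ of the opposite parity, and let $a$ run over the lengths of the other gaps under $\beta$. Then
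\begin{equation}\label{eq:pay}
2B\le\sum_a a\big((L/a)^\eps-1\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By linear programming duality, exchanging partners between two tight arcs cannot lower their total cost. For crossing arcs the exchange does lower it, by monotonicity or by strict concavity. If the inner arc in (2) has length $b$ and lies at distances $d,d'$ from the ends, the exchange gives $b^p+L^p\le d^p+d'^p$. Hence $b\le\min(d,d')$.

Take an optimal matching containing $\beta$. Counting points shows that the maximal arcs inside $\beta$ have the opposite parity and cover all the gaps of that parity. This completes (2), and shows that the inner arcs cost at least $BL^{-\eps}$. Comparison with the pairing of consecutive points gives $L^p+BL^{-\eps}\le\sum a^p$, which is \eqref{eq:pay}.
\end{proof}

A \emph{frame} is a pair of gaps $i<j$ of the same parity, called its \emph{flanks}. Its \emph{block} is the set of points between them, and its \emph{span} is the diameter of the block. It is a \emph{$\theta$-frame} if the span is at most $\theta$ times the shorter flank. A block is \emph{isolated} if no tight arc leaves it.

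\begin{lemma}\label{lem:isolate}
If $\theta<1$, an optimal matching has either no arc leaving the block of a $\theta$-frame, or exactly one on each side. For every $p_0<1$ there is $\theta\in(0,1)$ such that the blocks of all $\theta$-frames are isolated for all $p\le p_0$.
\end{lemma}

\begin{proof}
Arcs leaving on the same side are nested, and consecutive ones have opposite parities. By Lemma \ref{lem:geom}(2) the inner one would be no longer than the span, although it covers a flank. The number of leaving arcs is even, so the first claim follows.

Scale the shorter flank to $1$. Suppose that arcs of lengths $A,A'\ge1$ leave the block from points at distance $d\le\theta$. An exchange gives $A^p+A'^p-(A+d+A')^p\le d^p$. The left side increases in $A$ and $A'$, so $2\le\theta^p+(2+\theta)^p$. For small $\theta$ this fails at $p_0$, and by convexity in $p$ it then fails on $(0,p_0]$.
\end{proof}

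A \emph{polygon} is a set of points $v_1<\dots<v_{2q}$ of alternating types, with $q\ge2$. Its \emph{roof} is the arc $v_1v_{2q}$, of length $L$. Its \emph{sides} $v_jv_{j+1}$ are called $a$-sides for odd $j$ and $b$-sides for even $j$. The polygon is \emph{open} when matched along the $a$-sides, and \emph{closed} when matched along the roof and the $b$-sides. Writing $a$ and $b$ also for the side lengths, set
\[
\Delta(p)=\frac1p\Big(L^p+\sum b^p-\sum a^p\Big).
\]
A cycle without crossings visits its vertices in order. Hence two optimal matchings differ on disjoint polygons, each of which has $\Delta(p)=0$.

\begin{lemma}\label{lem:generic}
If the spacings of a finite configuration have a joint density, then almost surely all zeros in $(0,1)$ of the functions $\Delta$ are simple, and no two polygons share such a zero. Consequently there are two optimal matchings at a transition, differing on one polygon, and there is one at every other exponent.
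\end{lemma}

\begin{proof}
By Descartes' rule for exponential sums \cite{Jameson}, $\Delta$ has at most $2q$ zeros. Its derivative with respect to any one vertex $v$ never vanishes. Condition on the order of the points and on all positions other than $v$. Only finitely many positions of $v$ give a zero shared with a polygon not containing $v$. A multiple zero requires $v$ to be a critical value of the implicit function $v(p)$, and these values form a null set.
\end{proof}

\subsection{The law of a layer}

Rescaling does not affect optimal matchings. We may therefore take the spacings of the $2n$ points to be independent standard exponentials, independent of the walk, which is a uniform bridge.

Let $D$ be the time at which a simple random walk first hits $-1$, so that $\PP(D=d)\le Cd^{-3/2}$. Let $G$ be a sum of $D$ standard exponentials. Its density $g$ and its Laplace transform are classical \cite{Feller}:
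\begin{equation}\label{eq:G}
g(s)=\frac{e^{-s}I_1(s)}s=\frac{1+O(1/s)}{\sqrt{2\pi}\,s^{3/2}},\qquad
\E e^{-(\cosh v-1)G}=e^{-v}\quad(v\ge0).
\end{equation}
In particular, $g$ is positive and bounded, and $\PP(G>s)\asymp(1+s)^{-1/2}$. A sum of $m$ copies of $G$ exceeds $s$ with probability at most $Cm/\sqrt s$. Divided by $m^2$, it converges in law to a positive stable variable.

Let $(D_i,G_i)_{i\in\mathbb Z}$ be independent copies of $(D,G)$. For $l+r$ even, the \emph{window} $(l,r)$ is the chain with gaps $G_{-l},\dots,G_r$. Put $u(M)=2^{-M}\binom M{M/2}$. For odd $S<2n$ set
\[
\omega_n(S)=\frac{2(M+1)}{M+2}\,\frac{u(M)}{u(2n)},\qquad M=2n-1-S,
\]
and set $\omega_n(S)=0$ otherwise. For a nonnegative function $X$ of the gaps and the window, define
\[
\En X=\frac1n\,\E\sum_{l,r\ge0}\omega_n(D_{-l}+\dots+D_r)\,X(l,r).
\]
Below, ``the other gaps'' means $(G_i)_{i\ne0}$.

\begin{lemma}\label{lem:law}
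\begin{enumerate}
\item If $X$ depends only on the window, then $n\En X$ is the expected sum of $X$ over all gaps of all layers, each gap in turn receiving the label $0$.
\item Suppose that $X=0$ unless $G_0\in[t,2t)$, and that $\int X\,dG_0\le\Phi$ for every window, where $\Phi$ depends only on the other gaps. Then
\[
\En X\le C(1+t)^{-5/4}\|\Phi\|_2 .
\]
If also $X=0$ whenever $l,r\ge k$, the bound may be multiplied by $k/\sqrt n$.
\item The layer of a uniformly chosen point, seen from that point, can be realised as a window of a sequence whose law has a density bounded in $L^2$, uniformly in $n$, with respect to the law of $(G_i)$.
\item Let $k=o(\sqrt n)$. The $k$ layer gaps on each side of two independently and uniformly chosen points exist with probability tending to one. Their joint law is within $o(1)$ in total variation of that of independent copies of $G$.
\end{enumerate}
\end{lemma}

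\begin{proof}
(1) Consider a layer whose consecutive points are $d_1,\dots,d_{2m-1}$ steps apart, with sum $S$, and which begins with an up-step. Delete all steps from its first point to its last, inclusive. What remains is a bridge of $M=2n-1-S$ steps, with a marked time at which it attains its maximum. By a cyclic shift, the number of such marked bridges is $M+1$ times the Catalan number $2^{M+1}u(M)/(M+2)$. There are $2^S\prod_j\PP(D=d_j)$ possible deleted stretches. Doubling to include down-steps and dividing by $4^nu(2n)$, we find that the expected number of layers with these step counts is $\omega_n(S)\prod_j\PP(D=d_j)$. This proves (1).

(2) Put $\psi(M)=M^{-1/2}$ for $M\ge1$ and $\psi(M)=0$ otherwise, so that $\omega_n(S)\le C\sqrt n\,\psi(2n-S)$. Let $S_r=D_1+\dots+D_r$ and $S'_l=D_{-1}+\dots+D_{-l}$. We first show that
\begin{equation}\label{eq:Y}
Y=\frac1{\sqrt n}\sum_{l,r\ge0}\psi(2n-S'_l-S_r)\quad\text{satisfies}\quad\|Y\|_2\le C.
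\end{equation}
For a simple random walk $W$ and $j\ge1$, the hitting time theorem gives $\sum_r\PP(S_r=j)=\E W_j^+/j\le j^{-1/2}$. Hence $\E\sum_r\psi(M-S_r)\le C$ for every $M$, and $\E\#\{l:S'_l<2n\}\le C\sqrt n$. Expanding the squares and using the Markov property gives the same bounds for the $L^2$ norms. Now condition on $S'$ and apply Minkowski's inequality to obtain \eqref{eq:Y}. In the same way, the terms with $\min(l,r)<k$ have total norm at most $Ck/\sqrt n$.

The density at $s$ of a sum of $d$ exponentials is $\PP(Q=d)$, where $Q-1$ is Poisson with mean $s$. Since $\psi(M-d)\le\psi(M)\big(1+\sqrt d\,\psi(M-d)\big)$,
\begin{align*}
\sum_d\PP(D=d)\,\PP(Q=d)\,\psi(M-d)
&\le C\psi(M)\,\E\big[Q^{-3/2}+Q^{-1}\psi(M-Q)\big]\\
&\le C\psi(M)(1+s)^{-5/4}.
\end{align*}
For the last step, let $s\ge1$. Then $Q\ge s/2$ except with exponentially small probability. Also, the atoms of $Q$ are at most $Cs^{-1/2}$, so $\E\psi(M-Q)\le Cs^{-1/4}$. Taking $M=2n-S'_l-S_r$ gives $\En X\le C(1+t)^{-5/4}\E[Y\Phi]$, and (2) follows from Cauchy--Schwarz.

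(3) By the count in (1), we may weight each window containing the marked point by $\omega_n/(2n)$. The total weight is at most a constant times a copy of $Y$.

(4) For an unconditioned walk these gaps occupy $o(n)$ steps with high probability. Any $o(n)$ prescribed steps of the bridge are within $o(1)$ in total variation of independent fair steps \cite{DF}.
\end{proof}

\begin{lemma}\label{lem:frames}
Fix $\theta\in(0,1)$. With probability at least $1-Ce^{-c\sqrt{\log k}}$ there is, for each parity, a frame $(i,j)$ with $-i,j\in(k,k^2]$ and
\[
k+\sum_{i<h<j,\ h\ne0}G_h\le\theta\min(G_i,G_j).
\]
In particular, almost surely every point lies in the blocks of $\theta$-frames of both parities.
\end{lemma}

\begin{proof}
Put $\Lambda=\lceil e^{\sqrt{\log k}}\rceil$ and $k_q=k\Lambda^q$, for $q\le\frac12\sqrt{\log k}$. Consider the gaps with $k_{q-1}<|h|\le k_q$. With probability at least $c$, two of them, on opposite sides and of the prescribed parity, exceed $3k_q^2/\theta$, while the rest sum to at most $k_q^2$. These events are independent for different $q$. The gaps with $0<|h|\le k_{q-1}$ sum to more than $k_q^2$ with probability at most $C/\Lambda$.
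\end{proof}

\begin{remark}\label{rem:confine}
By Lemma \ref{lem:geom}(2), a tight arc starting in the block of a $\frac12$-frame of the opposite parity cannot cover a flank. So if a point lies in the blocks of $\frac12$-frames of both parities, its partners lie in those blocks, for every $p$ and every window.
\end{remark}

\section{Proof of the linear law}\label{sec:linear}

The plan is to charge each transition to the sides of its polygon, and then to trade a change of $p$ for a change in the length of one gap.

Call a side $e$ \emph{active} if it is a $b$-side or if $|e|\le L/2$. Set $J_e=|e|^{-\eps}+L^{-\eps}$ for a $b$-side and $J_e=|e|^{-\eps}-L^{-\eps}$ for an $a$-side. Lengthening a gap under $e$ changes $\Delta$ at rate $J_e$ in the first case and $-J_e$ in the second. Active sides satisfy $J_e\ge\frac\eps2|e|^{-\eps}$. Put $w(s)=s^{1/3}+s^{9/8}$.

\begin{lemma}\label{lem:deriv}
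For every polygon and every $p\in(0,1)$,
\[
|\Delta'(p)|\le\frac C\eps\sum_{e\text{ active}}J_e\,w(|e|).
\]
\end{lemma}

\begin{proof}
The function $\Delta$ has equally many terms of each sign. Therefore $\Delta'=\phi(L)+\sum\phi(b)-\sum\phi(a)$, where $\phi(s)=\int_{s_0}^sv^{-\eps}\log v\,dv$ and $s_0$ is arbitrary. For $p\ge\frac12$ take $s_0=0$, so that $|\phi(s)|\le Cs^p(1+|\log s|)$. For $p<\frac12$ take $s_0=1$, so that $|\phi(s)|\le\max(1,s^p)\log^2s$. In both cases $|\phi(s)|\le Cs^{-\eps}w(s)$. This bounds the term of each active side as required.

Let $e_*$ be a longest side. All other sides are active. If $e\ne e_*$ and $|e_*|\le v\le L$, then
\[
v^{-\eps}|\log v|\le|e|^{-\eps}\big|\log|e|\big|+\frac{|e|^{-\eps}-v^{-\eps}}\eps\le\frac{J_e}\eps\Big(1+2\big|\log|e|\big|\Big).
\]
Since $L-|e_*|=\sum_{e\ne e_*}|e|$, this gives the required bound for $\phi(L)-\phi(|e_*|)$. If $e_*$ is an $a$-side, all terms are accounted for. Otherwise $2\phi(|e_*|)$ remains, and $e_*$ is active.
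\end{proof}

\begin{lemma}[Stretching a gap]\label{lem:stretch}
Fix $p$, $t>0$, $K\ge2$, and all gaps of a chain except one, whose length $s$ varies. There are at most $CK$ values $s\in[t,2t)$ at which there are exactly two optimal matchings and the varying gap lies under an active side of their polygon of length at most $Kt$.
\end{lemma}

\begin{proof}
Let $s$ increase from $t/2$, and follow an optimal matching which is piecewise constant in $s$. Consider the potential
\[
U=\sum_{\beta}\log_2^+\frac{2Kt}{|\beta|},
\]
where $\beta$ runs over the arcs of the matching which cover the gap. These arcs are nested with alternating parities. By Lemma \ref{lem:geom}(2) their lengths at least triple from one to the next. Hence $U\le CK$.

Between switches, $U$ does not increase. At a switch, the old and new matchings differ on disjoint polygons, each of which can be switched separately. For a polygon covering the gap, the sign of $\partial_s\Delta$ therefore fixes the direction. If the gap is under a $b$-side, the polygon opens, and two arcs over the gap disappear. If it is under an $a$-side, the polygon closes, and that side is replaced by the longer roof. So $U$ never increases. At each value being counted, an arc of length at most $Kt$ disappears or at least doubles, and $U$ drops by at least $1$.
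\end{proof}

\begin{lemma}\label{lem:count}
Let $I\subset(0,1)$ be an interval, and let $K\ge2$ and $\Phi\ge0$ depend on the other gaps. When $G_0\in[t,2t)$, let $X$ be the sum of $J_e/|\Delta'(p)|$ over those transitions $p\in I$ of the window for which gap $0$ lies under an active side $e$ with $|e|\le Kt$. Otherwise let $X=0$. Then
\[
\En[\Phi X]\le C\,|I|\,(1+t)^{-5/4}\,\|K\Phi\|_2 .
\]
\end{lemma}

\begin{proof}
Fix the window and the other gaps. For each polygon covering gap $0$, the equation $\Delta=0$ defines a graph $G_0=\zeta(p)$, with $|\zeta'|=|\Delta'|/J_e$. Change variables from $G_0$ to $p$ on each graph. This bounds $\int X\,dG_0$ by the integral over $I$ of the number of values in Lemma \ref{lem:stretch}, hence by $CK|I|$. Now apply Lemma \ref{lem:law}(2).
\end{proof}

At a transition, define the \emph{share} of an active side $e$ to be $J_ew(|e|)/(\eps|\Delta'|)$. By Lemma \ref{lem:deriv}, the shares of each transition sum to at least $c$. We charge each share to the longest gap under its side. For $t\in2^{\mathbb Z}$, let $X_t(I)$ be the total charged to gap $0$ by transitions in $I$ if $G_0\in[t,2t)$, and zero otherwise. By Lemma \ref{lem:law}(1),
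\begin{equation}\label{eq:charge}
\E|T_n\cap I|\le Cn\sum_t\En X_t(I).
\end{equation}

\begin{lemma}\label{lem:share}
If $I\subset(0,1-\eps_0]$ and the event $A$ depends on the other gaps, then
\[
\En[\mathbf 1_AX_t(I)]\le C\,\frac{|I|}{\eps_0}\,\min(t,1/t)^{1/8}\,\PP(A)^{1/4}.
\]
Restricting to windows with $\min(l,r)<k$ gains a factor $k/\sqrt n$.
\end{lemma}

\begin{proof}
On each side of gap $0$, add up the gaps preceding the first one of length at least $2t$. Let $R$ be the total for the two sides, and put $K=2+R/t$. By \eqref{eq:G}, $\E[G/t;\,G<2t]\le C\,\PP(G\ge2t)$ for all $t$. Summing a geometric series gives $\E e^{cK}\le C$, uniformly in $t$.

A side charged to gap $0$ has $|e|\le Kt$, and so $w(|e|)\le K^2w(t)$. Apply Lemma \ref{lem:count} with $\Phi=K^2\mathbf 1_A$, and note that $w(t)(1+t)^{-5/4}\le2\min(t,1/t)^{1/8}$. The last assertion comes from Lemma \ref{lem:law}(2).
\end{proof}

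So the expected density of transitions is at most $Cn/(1-p)$. This just fails to be integrable, and the next lemma supplies the missing gain.

\begin{lemma}\label{lem:nearone}
For small $\eps_0$ and $I=[1-2\eps_0,1-\eps_0]$, we have $\E|T_n\cap I|\le Cn\,e^{-c\sqrt{\log(1/\eps_0)}}$.
\end{lemma}

\begin{proof}
Put $k=\lfloor\eps_0^{-1/11}\rfloor$. Let $\mathcal G$ be the event that:
\begin{enumerate}
\item[(i)] $k^{-3}\le G_j\le k^5$ for $0<|j|\le k^2$;
\item[(ii)] on each side and for each parity, some gap with $0<|j|\le k$ has length at least $k^{3/2}$;
\item[(iii)] the frames of Lemma \ref{lem:frames} exist for $\theta=\frac12$.
\end{enumerate}
Then $\PP(\mathcal G^c)\le Ce^{-c\sqrt{\log k}}$. By Lemma \ref{lem:share}, the contributions to \eqref{eq:charge} from $\mathcal G^c$ and from $t\notin[k^{-1},k^{1/10}]$ satisfy the required bound.

Assume now that $\mathcal G$ holds and that $k^{-1}\le t\le k^{1/10}$. By Remark \ref{rem:confine}, a tight arc starting at an endpoint of a gap $|j|\le k$ covers only gaps with $|j|\le k^2$. If it were nontrivial, \eqref{eq:pay} would give
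\[
2k^{-3}\le3k^7\big((3k^{10})^{2\eps_0}-1\big)\le Ck^{-4}\log k,
\]
which is false. By (ii), a side charged to gap $0$ is such an arc, so it is that gap itself. Each vertex of a polygon meets two distinct tight arcs. Proceeding outwards, we see that all gaps $|j|\le k$ belong to the window and are sides of the same polygon.

By (i) and (ii), one of them is a $b$-side $e'$ with $k^{3/2}\le|e'|\le k^5$, and thus $J_{e'}\ge\frac12$. The share charged to gap $0$ is therefore at most $Ck^{1/4}J_{e'}/(\eps_0|\Delta'|)$. In a given transition, each $e'$ serves at most $2k$ gaps. Apply Lemma \ref{lem:count}, with $K=2$, to the gaps $e'$. The remaining contribution to \eqref{eq:charge} is at most
\[
Cn\,k^{5/4}\sum_{t\in2^{\mathbb Z},\ t\ge k^{3/2}/2}t^{-5/4}\le Cn\,k^{-5/8}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
First let $I\subset(0,p_0]$ with $p_0<1$, and take $\theta$ from Lemma \ref{lem:isolate}. Call a transition \emph{$k$-local} if its polygon lies in the block of a $\theta$-frame $(i,j)$ with $j-i\le k$. Let $Z_k(z)$ count the $k$-local transitions in $I$ with leftmost vertex $z$. Such blocks are isolated, so $Z_k(z)$ is a function of the $k$ layer gaps on each side of $z$. It is bounded, by Descartes' rule. By Lemma \ref{lem:law}(4) and a second moment computation,
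\[
\frac1n\sum_zZ_k(z)\longrightarrow\nu_k(I):=2\,\E Z_k\qquad\text{in }L^2,
\]
where the expectation refers to independent gaps.

Let $A_{t,k}$ be the event that, with $G_0$ set to $2t$, there is no $\theta$-frame with $i<0<j$ and $j-i\le k$. For each $t$, Lemma \ref{lem:frames} gives $\PP(A_{t,k})\to0$ as $k\to\infty$. Suppose that $A_{t,k}$ fails, $G_0\in[t,2t)$ and $l,r\ge k$. A side charged to gap $0$ cannot cover a flank, so it lies in the isolated block, and its transition is $k$-local. By Lemma \ref{lem:share}, the expected number of transitions in $I$ which are not $k$-local is at most
\[
\frac{Cn}{1-p_0}\Big(\sum_t\min(t,1/t)^{1/8}\,\PP(A_{t,k})^{1/4}+\frac k{\sqrt n}\Big).
\]
Let $n\to\infty$ and then $k\to\infty$. We obtain $L^1$ convergence of $|T_n\cap I|/n$ to the increasing limit $\nu(I)=\lim_k\nu_k(I)$. As $p_0$ varies, these limits define a measure on $(0,1)$ with density at most $C/(1-p)$. The bound of Lemma \ref{lem:nearone} is summable over dyadic $\eps_0$. Hence $\nu$ is finite, and the convergence extends to every interval.

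Finally, fix $p\in(0,p_0)$ and choose $b>0$ with $b^p+(2+b)^p=2$. The chain with gaps $1,b,1$ has a transition at $p$, and the zero is simple by strict convexity in the exponent. It therefore persists, near $p$, under small perturbations of the gaps. With positive probability such a chain is the block of a $\theta$-frame. So $\nu$ is positive on every neighbourhood of $p$.
\end{proof}

\section{Proof of the law for individual points}\label{sec:loglog}

We work with the independent sequence $(G_i)$, and let $o$ be the point between gaps $0$ and $1$. The argument has three steps.

\medskip\noindent
\emph{Step 1. Thresholds.} Near $p=1$, an arc over $o$ needs an exceptionally long gap on each side. Each such pair of gaps takes effect at an explicit value of $\eps$.

\smallskip\noindent
\emph{Step 2. Poisson approximation.} The small thresholds, plotted against their scales, are close to a planar Poisson process.

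\smallskip\noindent
\emph{Step 3. Records.} The partner of $o$ changes exactly when two consecutive record thresholds have different parities.

\subsection{Thresholds}

In this section all frames $P=(i,j)$ have $i\le0<j$. The \emph{size} of $P$ is $|P|=\max(|i|,j)$. Likewise, the size of an arc is the largest $|i|$ among the gaps it covers. Let $B_P$ be the total length of the $(j-i)/2$ gaps between the flanks whose parity is opposite to that of $P$. The \emph{threshold} of $P$ is
\[
\eta_P=\frac{2B_P}{H(G_i,G_j)},\qquad H(a,a')=a\log\frac{a+a'}a+a'\log\frac{a+a'}{a'}.
\]
The function $H$ is symmetric and homogeneous of degree one, and
\begin{equation}\label{eq:H}
H(a,a')\le a\Big(1+\log\frac{a+a'}a\Big).
\end{equation}
For a size $k$, write $\tau=\log k$. A gap with $|i|\le k$ is \emph{$k$-large} if $G_i\ge k^2\tau^{0.8}$, and \emph{$k$-small} otherwise. Gap $i$, with $|i|\ge3$, is a \emph{giant} if it is $|i|$-large. The numerical exponents below are chosen only for convenience.

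\begin{lemma}\label{lem:regular}
Almost surely, the following hold for all large $k$.
\begin{enumerate}
\item $\sum_{|i|\le k}G_i\le k^2\tau^3$. Consequently every $k$-large gap is a giant with $|i|\ge k\tau^{-2}$.
\item On each side and for each parity, some gap with $0<|i|<k$ has length at least $k^2\tau^{-0.01}$.
\item At most two giants have $k\tau^{-5}\le|i|\le k$.
\item Measure lengths in units of $k^2$. For $\tau^{-1}\le L\le\tau^8$ and $\eps\le\tau^{-0.99}$,
\[
\sum_{i\ k\text{-small}}G_i\,\big(1+|\log(L/G_i)|\big)\max\big(1,(L/G_i)^\eps\big)\le\tau^{0.82}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Borel--Cantelli along powers of two, adjusting constant factors to cover the intermediate $k$. The failure probabilities in (1) and (2) are $O(\tau^{-3/2})$ and $O(\exp(-c\tau^{0.005}))$. The expected number of giants in (3) is $O(\tau^{-0.4}\log\tau)$, and its cube is summable.

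For (4), the independent variables $\min(G_i,\tau^{0.8})^{3/4}$ are at most $\tau^{0.6}$ and have total mean $O(\tau^{0.2})$. By Bernstein's inequality their sum exceeds $\tau^{0.61}$ with summable probability. Each term in (4) is at most $CG_i^{3/4}\tau^{0.2}\log\tau$.
\end{proof}

\begin{lemma}\label{lem:threshold}
Almost surely, the following hold for all large $k$, all $\eps\le\tau^{-0.99}$ and all windows.
\begin{enumerate}
\item A tight arc of size $k$ passing over $o$ covers both flanks of a frame $P$ of its own parity, with $|P|\ge k\tau^{-2}$ and $\eta_P\le(1+\tau^{-0.1})\eps$.
\item If this arc is the roof of a transition polygon having $o$ as a vertex, then the polygon opens as $p$ increases.
\item If a frame $P$ of size $k$ lies in the window and $(1+\tau^{-0.1})\eta_P\le\eps$, then its block is isolated.
\end{enumerate}
\end{lemma}

\begin{proof}
Measure lengths in units of $k^2$. By Lemma \ref{lem:regular} there are at most two $k$-large gaps, and the $k$-small ones have total length at most $\tau^{0.82}$.

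(1) In \eqref{eq:pay} we have $\tau^{-0.01}\le B\le L\le\tau^3$. Lemma \ref{lem:regular}(4) gives
\[
2B\le\eps\tau^{0.82}+(1+\tau^{-0.9})\,\eps\sum a\log(L/a),
\]
where the sum is over the large gaps under the arc which have its parity. Note that $\eps\tau^{0.82}\le\tau^{-0.16}B$. If the sum has at most one term, it is at most $B+\tau^{0.82}$, because $a\log(L/a)\le L-a$. This is impossible. So there are two such gaps, of lengths $a,a'$. Then $L\le a+a'+\tau^{0.82}$, and the sum is at most $H(a,a')+\tau^{0.82}$. Hence
\[
2B\le(1+\tau^{-0.1})\,\eps\,H(a,a').
\]
In particular $H(a,a')\ge\tau^{0.98}$, and \eqref{eq:H} gives $a,a'\ge\tau^{0.97}$.

It remains to show that $o$ separates these two gaps. Suppose that both lie to its right; the other case is symmetric. Let $v$ be the left end of the arc and $z$ the left end of the first large gap. Fix an optimal matching containing the arc. By Lemma \ref{lem:geom}(2), no inner arc covers that gap. So the points of $(v,z]$ are matched among themselves. Their cost is at least $B'L^{-\eps}$, where $B'$ is the total length of the gaps in $[v,z]$ of the opposite parity.

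Move the end of the arc from $v$ to $z$, which saves at least $p(z-v)L^{-\eps}$, and pair the points of $[v,z)$ consecutively. Optimality gives
\begin{equation}\label{eq:prefix}
B'\le\sum G_i\big((L/G_i)^\eps-p\big),
\end{equation}
the sum being over the gaps in $[v,z]$ of the arc's parity. The stretch $[v,z]$ contains $o$ and has size $k'\ge k\tau^{-2}-1$. It contains no $k'$-large gap, since that would be a third giant in Lemma \ref{lem:regular}(3). Apply parts (2) and (4) of that lemma at size $k'$. In units of $k'^2$, the left side of \eqref{eq:prefix} is at least $\tau^{-0.01}$ and the right side is at most $\eps\tau^{0.82}$. This is a contradiction.

(2) At a zero of $\Delta$,
\[
p\Delta'=\sum_{a\text{-sides}}a^p\log(L/a)-\sum_{b\text{-sides}}b^p\log(L/b).
\]
By Lemma \ref{lem:geom}(2), neither large gap lies under a $b$-side. The vertex $o$ separates them, so they lie under different $a$-sides. The shorter of these has length between $\tau^{0.97}$ and $L/2$, so the first sum is at least $\tau^{0.96}$. The function $b^p\log(L/b)$ is subadditive on $(0,L]$, so the second sum is at most $\tau^{0.82}$ by Lemma \ref{lem:regular}(4). Thus $\Delta'>0$.

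(3) Here $B_P\ge\tau^{-0.01}$ and $\eta_P\le\tau^{-0.99}$. By \eqref{eq:H}, the flanks again have lengths $a,a'\ge\tau^{0.97}$. They are the two large gaps, so the span $s$ lies in $[\tau^{-0.01},\tau^{0.82}]$. If the block is not isolated, Lemma \ref{lem:isolate} gives an optimal matching in which exactly two arcs leave it. Let their lengths be $A\ge a$ and $A'\ge a'$, and let their ends in the block be at distance $d$.

The points between these ends are matched among themselves. Their arcs cover all the intervening gaps of the parity of $P$, and so cost at least $(d-B_P)s^{-\eps}$. Now join the two outer ends, at cost at most $(A+A')^p+ds^{-\eps}$. Pair the block consecutively, at cost at most $B_P+\eps\tau^{0.82}$, by Lemma \ref{lem:regular}(4) with $L=1$. Optimality gives the last inequality in
\[
\frac{\eps H(a,a')}{(a+a')^{\eps}}\le a^p+a'^p-(a+a')^p\le A^p+A'^p-(A+A')^p\le(1+s^{-\eps})B_P+\eps\tau^{0.82}.
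\]
Hence $\eps\le(1+O(\tau^{-0.16}))\eta_P$, contrary to assumption.
\end{proof}

\subsection{Poisson approximation}

Put $\delta=10^{-3}$ and $\tau_P=\log|P|$. A frame with $|P|\ge4$ is \emph{strong} if $\eta_P\le\tau_P^{-1+\delta}$. It is a \emph{record} if, in addition, its threshold is below that of every other strong frame of size at most $|P|$.

Let $\Pi$ be a homogeneous Poisson process on $(0,\infty)^2$, with independent fair marks in $\{0,1\}$. A point of $\Pi$ is a record if no point of $\Pi$ lies below and to the left of it. The logarithms of the abscissae of the records form a Poisson process of rate one on $\mathbb R$ \cite{Pickands}. By symmetry, so do the logarithms of their ordinates.

\begin{lemma}\label{lem:coupling}
For a suitable intensity of $\Pi$, there is a coupling under which the following hold almost surely, after discarding finitely many frames.
\begin{enumerate}
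\item Any two strong frames are strictly nested. Their thresholds differ by a factor of at least $1+\tau_P^{-0.05}$, where $P$ is the inner one.
\item For all large $k$ there is a strong frame with $|P|\le k$ and $\eta_P\le(\log k)^{-1+\delta/2}$.
\item The records $P$ correspond, in order, to the records $(\tau',\eta')$ of $\Pi$ with $\tau'$ large. The parity of $P$ equals the mark, $\tau_P/\tau'\to1$, and $\eta_P/\eta'\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{One frame.} Let
\[
\lambda=\frac1{2\pi}\iint_{H(a,a')\ge1}(aa')^{-3/2}\,da\,da'.
\]
By \eqref{eq:H}, $a+a'\ge ae^{1/a-1}$ on the domain. So the part with $\min(a,a')<\rho\le\frac12$ contributes $O(\rho)$, and $0<\lambda<\infty$. By \eqref{eq:G} and homogeneity, independent copies $G,G'$ satisfy $\PP(H(G,G')\ge h)\le C/h$ for all $h>0$, and
\begin{equation}\label{eq:tail}
\PP\big(H(G,G')\ge h,\ \min(G,G')\ge\rho h\big)=\frac\lambda h\Big(1+O\Big(\rho+\frac1{\rho h}\Big)\Big).
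\end{equation}
If $B$ is a sum of $m$ gaps, \eqref{eq:G} also gives
\[
\E B^{-1}=\int_0^\infty e^{-mv}\sinh v\,dv=\frac1{m^2-1}\quad(m\ge2),\qquad\E B^{-2}=O(m^{-4})\quad(m\ge3).
\]
In particular, $\PP(\eta_P\le\eps)\le C\eps/|P|^2$.

\emph{Independent shells.} Put $t_q=q^{21/20}$ and $\ell_q=t_{q+1}-t_q\asymp t_q^{1/21}$. Note that $\sum_q\ell_qt_q^{-\beta}<\infty$ for $\beta>1$. Shell $q$ consists of the gaps with $t_q<\log|i|\le t_{q+1}$. A frame is \emph{central} in this shell if both flanks belong to it and $|i|,j\ge t_q^3e^{t_q}$. A central frame whose flanks are giants is a \emph{candidate}.

Summing the last bound, we find that the expected number of strong, non-central frames with size in shell $q$ is $O(t_q^{-1+\delta}\log t_q)$. This is summable in $q$. Strong frames of large size have giant flanks, as in the proof of Lemma \ref{lem:threshold}(3). So all but finitely many strong frames are candidates.

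For a central frame, define $\tilde B_P$ and $\tilde\eta_P$ using only the gaps in its shell. By Lemma \ref{lem:regular}(1) and (2), eventually $\tilde\eta_P/\eta_P=1+O(t_q^{-2})$. Let $\xi_q$ be the least $\tilde\eta_P$ of a candidate in shell $q$, or $\infty$ if there is none, and let $\sigma_q$ be its parity. The pairs $(\xi_q,\sigma_q)$ are independent.

\emph{One shell.} Let $t_q^{-1-3\delta}\le\eps\le t_q^{-1+3\delta}$. For a central frame, $\tilde B_P$ has $m=\frac12(|i|+j)(1+O(t_q^{-3}))$ terms. When $\tilde B_P\ge m^2t_q^{-0.05}$, apply \eqref{eq:tail} with $h=2\tilde B_P/\eps$ and $\rho=t_q^{-0.1}$, noting that flanks longer than $\rho h$ are giants. The complementary event contributes at most $C\eps m^2t_q^{-0.05}\,\E\tilde B_P^{-2}$. So the frame is a candidate with $\tilde\eta_P\le\eps$ with probability
\[
\frac{2\lambda\eps}{(|i|+j)^2}\big(1+O(t_q^{-0.05})\big).
\]
The sum of $(|i|+j)^{-2}$ over the central frames of one parity is $\ell_q/4+O(\log t_q)$.

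Two candidates in a shell require three or four giants. The expected number of pairs of candidates is therefore at most $C(\ell_qt_q^{-0.4})^3\le C\ell_qt_q^{-1.1}$. Thus eventually each shell has at most one candidate, which gives the nesting in (1). By inclusion--exclusion, for each parity $\sigma$,
\begin{equation}\label{eq:shell}
\PP(\xi_q\le\eps,\ \sigma_q=\sigma)=\tfrac12\lambda\ell_q\eps\,\big(1+O(t_q^{-0.04})\big).
\end{equation}

\emph{The coupling.} Give $\Pi$ intensity $\lambda$. Let $\xi'_q$ and $\sigma'_q$ be the ordinate and the mark of its lowest point with abscissa in $(t_q,t_{q+1}]$. They also satisfy \eqref{eq:shell}. Couple the two pairs by matching quantiles within each parity, independently for each $q$. By Borel--Cantelli, eventually $\xi_q,\xi'_q>t_q^{-1-2\delta}$. Whenever one of them is at most $t_q^{-1+2\delta}$, we then have $\sigma_q=\sigma'_q$ and $\xi_q/\xi'_q=1+O(t_q^{-0.04})$.

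Consider the pairs $q<r$ with
\[
\xi'_q>t_q^{-1-2\delta},\qquad\xi'_r\le t_r^{-1+2\delta},\qquad|\log(\xi'_q/\xi'_r)|\le t_q^{-0.03}.
\]
These conditions force $t_q\ge ct_r^{0.996}$. The density of $\xi'_q$ is at most $\lambda\ell_q$, so the expected number of such pairs is at most
\[
C\sum_r\ell_rt_r^{-1+2\delta}\cdot t_r^{2\delta-0.029}<\infty .
\]
This proves the separation in (1). It also shows that the thresholds of strong frames are eventually ordered in the same way as the corresponding $\xi'_q$.

The variable $\min_{r\le q}\xi'_r$ is exponential with rate $\lambda t_{q+1}$, so it is eventually below $t_q^{-1+\delta/3}$. This proves (2), and shows that late records of the sequence $(\xi'_q)$ correspond to strong frames. Since the orders agree, they correspond exactly to the record frames. Finally, the strip above $(t_q,t_{q+1}]$ contains two records of $\Pi$ with probability $O(q^{-2})$, and $t_{q+1}/t_q\to1$. This gives (3).
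\end{proof}

\subsection{Counting the changes of partner}

For a record $P$, let $I_P=[(1-2\tau_P^{-0.1})\eta_P,\ (1+2\tau_P^{-0.1})\eta_P]$. By Lemma \ref{lem:coupling}(1), these intervals are eventually disjoint.

\begin{lemma}\label{lem:changes}
Almost surely there is $\eps_0>0$ such that, for all large $k$ and all windows with $k\le l,r\le k^5$, the following hold.
\begin{enumerate}
\item Every change of partner of $o$ with $\eps<\eps_0$ has $\eps\in I_P$ for a record $P$ in the window. Each $I_P$ contains at most one such change.
\item Suppose that $I_P\subset(0,\eps_0)$ and that the next record has size at most $k$. Then $I_P$ contains a change if and only if the two records have different parities.
\end{enumerate}
\end{lemma}

\begin{proof}
For small $\eps$, nontrivial arcs of bounded size are not tight, by \eqref{eq:pay}. Frames of bounded size have thresholds bounded below. We may therefore choose $\eps_0$ so that all arcs and frames that matter below are large enough for Lemmas \ref{lem:threshold} and \ref{lem:coupling}. By Lemma \ref{lem:frames} and Remark \ref{rem:confine}, we may also assume that every tight arc ending at $o$ is trivial.

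(1) The roof of a change passes over $o$. Let $h\le k^5$ be its size. We claim that $\eps\le\frac12(\log h)^{-1+\delta}$. If not, take the least $h'$ with $(\log h')^{-1+\delta/2}\le\eps/2$. Then $h'\le h^{1/6}$ and $\eps\le(\log h')^{-0.99}$. Lemma \ref{lem:coupling}(2) supplies a frame of size at most $h'$ with threshold at most $\eps/2$. It lies in the window, and its block is isolated by Lemma \ref{lem:threshold}(3). The block then contains the polygon, which is impossible since $h'<h$.

By the claim, Lemma \ref{lem:threshold}(1) gives a strong frame $P$ under the roof with $\eta_P\le(1+\tau_P^{-0.1})\eps$. The polygon leaves the block of $P$, and that of every strong frame inside $P$. By Lemma \ref{lem:threshold}(3), $\eps<(1+\tau_{P'}^{-0.1})\eta_{P'}$ for each such frame $P'$, including $P$ itself. So $\eps\in I_P$, and the separation in Lemma \ref{lem:coupling}(1) shows that $P$ is a record.

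By Lemma \ref{lem:threshold}(2), as $p$ increases, every change in $I_P$ moves $o$ from an arc of parity opposite to that of $P$ to an arc of the same parity. There can be only one such change.

(2) Let $\eps$ be the upper end of $I_P$. The block of $P$ is then isolated. Suppose that a tight arc inside it passes over $o$. Lemma \ref{lem:threshold}(1) gives a smaller frame $P'$ with $\eta_{P'}\le(1+4\tau_{P'}^{-0.1})\eta_P$. This frame is strong, because $\eta_P\le\tau_P^{-1+\delta/2}$ by Lemma \ref{lem:coupling}(2). As $P$ is a record, this contradicts the separation.

So the arc of $o$ is maximal in the block, and its parity is opposite to that of $P$. The same holds for the next record at the upper end of its interval. Each change reverses the parity of the arc of $o$, so (2) follows from (1).
\end{proof}

Call a record of $\Pi$ a \emph{reversal} if its mark differs from that of the next record. The reversals are an independent fair thinning of the records. In either logarithmic coordinate they form a Poisson process of rate $\frac12$.

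\begin{proof}[Proof of Theorem \ref{thm:poisson}]
After scaling, the layer of $o$ has gaps $(G_i)_{i\in\mathbb Z}$. A $p$-minimal matching is non-crossing, so it respects layers. The proof of Lemma \ref{lem:isolate} uses only exchanges of two arcs, so it applies to such a matching. By Lemma \ref{lem:frames}, for each $p_0<1$ the point $o$ lies in a finite block which is isolated for all $p\le p_0$. Its changes in $(0,p_0]$ are therefore finite in number, and the same as in every large window.

By Lemmas \ref{lem:changes} and \ref{lem:coupling}(3), the late changes correspond in order to the late reversals $(\tau',\eta')$, and $(1-p)/\eta'\to1$. The numbers $\log(1/\eta')$ form the required Poisson process. For $p$ near $1$ the arc of $o$ is trivial, so its partner is one of its two neighbours in the layer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loglog}]
Let $N(l,r)$ be the number of changes of $o$ in the window $(l,r)$, and let $R_k$ count the reversals with abscissa in $[1,\log k]$. Then $R_k$ is Poisson with mean $\frac12\log\log k$.

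In all large windows, the changes with $\eps\ge\eps_0$ take place in one fixed isolated block. By Lemmas \ref{lem:changes} and \ref{lem:coupling}(3), the quantity
\begin{equation}\label{eq:max}
\max_{k\le l,r\le k^5}|N(l,r)-R_k|
\end{equation}
is at most an almost surely finite constant plus the number of records of $\Pi$ with abscissa in $[\frac12\log k,10\log k]$. The latter has mean $\log20$. So \eqref{eq:max} is bounded in probability. In particular, $N(k,k)$ is asymptotically normal, with mean and variance parameters $\frac12\log\log k$.

Now take $k=\lceil n^{1/4}\rceil$, so that $\log\log k=\log\log n+O(1)$. For each of the $2n$ points $z$, let $N^*(z)$ be $N(k,k)$ computed from the layer gaps around $z$, or zero if they do not exist. By Lemma \ref{lem:law}(4) and Chebyshev's inequality, the first assertion of the theorem holds with $N^*$ in place of $N_n$.

For a uniformly chosen $z$, the layer is a window with $k\le l,r\le2n\le k^5$ with probability tending to one. By Lemma \ref{lem:law}(3) and Cauchy--Schwarz, events of small probability for $(G_i)$ have small probability for the sequence seen from $z$, uniformly in $n$. Hence the bound on \eqref{eq:max} shows that $N_n(z)-N^*(z)$ is bounded in probability. This is negligible compared with $\sqrt{\log\log n}$, and the first assertion follows.

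Finally, Lemma \ref{lem:frames} and Remark \ref{rem:confine} confine the partners of $o$, for all $p$ and all windows, to an almost surely finite set. The same use of Lemma \ref{lem:law}(3) gives the second assertion.
\end{proof}

\end{document}
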